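# S-STRICTLY QUASICONCAVE FUNCTIONS AND FINITE ELEMENTS OF VECTOR LATTICES

Claude

*Autonomous unpublished manuscript*

In this paper, we ask which topological vector lattices carry continuous S-strictly quasiconcave functions on a compact convex set. If the decision space or the objective space is locally convex, we prove that the difference of any two values of such a function is a limit of finite elements of the lattice. For a metrisable feasible set with more than one point in a locally convex space, this condition describes exactly the uniform closure of these functions among the continuous quasiconcave ones. On such a set, and for $1\le p<\infty$, they are therefore dense when the objective space is $\ell^p$, and they are all constant when it is $L^p[0,1]$. When it is a Banach lattice, they are residual if the ordering cone has an interior point and meagre otherwise. We also show that every such problem in a normed lattice is equivalent to one whose ordering cone has an interior point.

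## 1. Introduction

Benson and Sun [3] studied quasiconcave functions with values in $R^p$ whose level sets $M(y)=\{x: f(x)\ge y\}$ depend lower semicontinuously on $y$. Dong, Gong, Wang and Coladas [8] called such functions S-strictly quasiconcave and allowed their values to lie in any topological vector lattice. In that generality, they proved that a continuous S-strictly quasiconcave function on a compact convex set has a closed efficient solution set.

However, the sufficient condition for S-strict quasiconcavity in [8] needs an interior point of the ordering cone, and most classical lattices have none. It is therefore natural to ask which lattices carry such functions, and how many. We have not found this question in the literature.

The failure of the Slater condition does not settle it, because $y$ varies only among the levels for which $M(y)\neq\emptyset$. For example, the cones of $\ell^2$ and $L^2[0,1]$ both have empty interior, but the answers for these two spaces are opposite.

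Related work treats the lower semicontinuity of feasible sets under perturbations that are uniform over the constraints (see [6]), convex sets that acquire an interior when a compact set is added (see [4]), and the density of well-posed vector problems (see [13]). Our answer involves a notion from the theory of vector lattices: the finite elements of Makarov and Weber, which are abstract versions of continuous functions with compact support (see [7, 14]).

In this paper, the objective function is continuous and the feasible set is compact and convex. Under a local convexity assumption, we prove that lower semicontinuity at a single level $y$ forces $f$ to be constant on $M(y)$ modulo the closure of the finite elements (Theorem 3.1). For metrisable feasible sets in locally convex spaces, we show that this is the only obstruction to uniform approximation by S-strictly quasiconcave functions (Theorem 3.2). This gives criteria for existence, for density and, in Banach lattices, for genericity (Theorem 3.3). Finally, we reduce every S-strictly quasiconcave problem in a normed lattice to one whose cone has an interior point (Theorem 4.1), and we apply the reduction to efficient sets.

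## 2. Definitions and Lemmas

Throughout, $A$ is a nonempty compact convex subset of a real Hausdorff topological vector space $X$. The space $Y$ is a topological vector lattice, that is, a Hausdorff locally solid vector lattice, with positive cone $C$. We write $\wedge$ and $\vee$ for infimum and supremum, and $y^+=y\vee0$.

We use the following standard facts (see [1, 11]). The lattice operations are uniformly continuous, $C$ is closed, order intervals are bounded, and the closure of an ideal is an ideal. Every neighbourhood of $0$ contains a set $\{\rho<1\}$, where $\rho$ is a continuous *Riesz pseudonorm*. This means that $\rho$ is nonnegative and subadditive, $\rho(0)=0$, and $|y|\le|y'|$ implies $\rho(y)\le\rho(y')$.

For $v\in C\setminus\{0\}$, let $I_v$ be the ideal generated by $v$, with the norm $\|y\|_v=\inf\{t>0:|y|\le tv\}$. By Yosida's theorem, $I_v$ is isometrically lattice isomorphic to a dense sublattice of $C(\Omega)$ for a compact Hausdorff space $\Omega$, with $v$ corresponding to $1$.

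For $f:A\to Y$, put
$$M(y)=M_f(y)=\{x\in A:f(x)\ge y\},\qquad G=\{y\in Y:M(y)\ne\emptyset\}.$$
The map $M$ is *lower semicontinuous* at $y\in G$ if every open set that meets $M(y)$ also meets $M(y')$ for all $y'\in G$ near $y$. The formulation by nets in [8] implies this one, and is equivalent to it when $A$ is metrisable.

The set of maximal elements of $f(A)$ is denoted by $E(f(A),C)$. Its inverse image under $f$ is the efficient solution set $E(A,f,C)$.

**Definition 2.1:** (See [3, 8].) A function $f$ from a convex set to $Y$ is

(a) *quasiconcave* if its level sets $M(y)$ are convex, or equivalently if $f(tx_1+(1-t)x_2)\ge f(x_1)\wedge f(x_2)$ for all $x_1,x_2$ and $0<t<1$;

(b) *S-strictly quasiconcave* if it is quasiconcave and $M$ is lower semicontinuous at every point of $G$;

(c) *$C$-strongly quasiconcave* if $f(tx_1+(1-t)x_2)-f(x_1)\wedge f(x_2)\in\operatorname{int}C$ for all $x_1\ne x_2$ and $0<t<1$.

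Let $\mathcal Q(A,Y)$ be the space of continuous quasiconcave functions with the topology of uniform convergence, and let $\mathcal S(A,Y)$ consist of its S-strictly quasiconcave members. If $f$ and $g$ are quasiconcave and $y\in Y$, then $f\wedge g$, $f\vee y$ and $f+y$ are quasiconcave.

By [8, Theorem 3.1], every continuous $C$-strongly quasiconcave function belongs to $\mathcal S(A,Y)$. Indeed, either $M(y)$ is a singleton and compactness applies, or the points $x$ with $f(x)\in y+\operatorname{int}C$ are dense in $M(y)$.

**Definition 2.2:** An element $\varphi\in Y$ is *finite* if there are $z\in C$ and a neighbourhood $W$ of $0$ such that
$$|w|\wedge n|\varphi|\le z\quad\text{for all } w\in W,\ n=1,2,\dots.\tag{1}$$
The finite elements form an ideal $\Phi$, whose closure we denote by $\overline\Phi$. Note that (1) remains true when $W,z$ are replaced by $tW,tz$ for any $t>0$.

**Remark 2.1.** Makarov and Weber require that, for each $w\in Y$, the inequalities in (1) hold with $z$ replaced by some multiple $cz$ (see [14]). This agrees with Definition 2.2 when $Y$ is complete and metrisable. To see this, apply Baire's theorem to the closed sets $B_c=\{w:|w|\wedge n|\varphi|\le cz\text{ for all }n\}$ and use $B_c-B_c\subset B_{2c}$. For Banach lattices, see [7].

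**Remark 2.2.** Let $K$ be a compact subset of the closure of an ideal $J$, and let $V$ be a solid neighbourhood of $0$. Choose finitely many $y_i\in J$ with $K\subset\bigcup_i(y_i+V)$, and put $u=\bigvee_i|y_i|\in J$. Then
$$\big|y-(y\vee(-u))\wedge u\big|=(|y|-u)^+\in V\quad\text{for all }y\in K.$$

**Lemma 2.1.** *Let $f:A\to Y$ be continuous. Then $M$ is lower semicontinuous on $G$ if and only if the following holds. For each $x\in A$ and each neighbourhood $U$ of $x$ in $A$, there is a neighbourhood $W$ of $0$ such that, for all $x'\in A$ and $w\in W$, some $x''\in U$ satisfies*
$$f(x'')\ge f(x')\wedge(f(x)+w).\tag{2}$$

**Proof:** We may take $U$ open. If $M$ is lower semicontinuous, the set $O=\{y\in G:M(y)\cap U\neq\emptyset\}$ is open in $G$. The right side of (2) is a continuous map from $A\times Y$ to $G$ which sends $A\times\{0\}$ into $O$. By compactness, it sends some $A\times W$ into $O$.

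Conversely, let $x\in M(y_0)\cap U$ and $y\in G\cap(y_0+W)$. Take $x'\in M(y)$ and $w=y-y_0$. The right side of (2) is then at least $y$, so $x''\in M(y)\cap U$. ∎

**Lemma 2.2.** *If $0\ne u\in\overline\Phi$, there is a continuous linear lattice homomorphism $\xi:Y\to R$ with $\xi(u)\neq0$.*

**Proof:** For $\psi\in\Phi$ near $u$, the finite element $\varphi=|u|\wedge|\psi|$ is nonzero. Choose $z\ge\varphi$ and $W$ as in (1). Yosida's theorem gives a lattice homomorphism $\omega:I_z\to R$ with $\omega(z)=1$ and $\omega(\varphi)>0$. Put
$$\xi(y)=\lim_{n\to\infty}\omega(y\wedge n\varphi),\quad y\in C.$$
By (1), this increasing limit is finite, and $\xi(|w|)\le1$ for $w\in W$. The function $\xi$ is positively homogeneous and preserves $\wedge$. It is additive because
$$(y+y')\wedge n\varphi\le y\wedge n\varphi+y'\wedge n\varphi\le(y+y')\wedge2n\varphi .$$
Hence it extends to a continuous lattice homomorphism, and $|\xi(u)|=\xi(|u|)\ge\omega(\varphi)>0$. ∎

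In the next two lemmas, $Q$ is a nonempty totally bounded convex subset of a Hausdorff locally convex space, $h:Q\to C$ is uniformly continuous, and $\rho$ is a continuous Riesz pseudonorm on $Y$.

**Lemma 2.3.** *There are $q_1,\dots,q_N\in Q$ and a continuous map $\lambda:Q\to[0,1]^N$ such that, for every $q\in Q$, we have $\max_i\lambda_i(q)=1$ and*
$$\rho(r(q))<\tfrac14,\quad\text{where}\quad r(q)=\bigvee\big\{|h(q)-h(q_i)|:\lambda_i(q)>0\big\}.$$

**Proof:** A Schauder projection gives a polytope $P\subset Q$ and a continuous map $\pi:Q\to P$ with $\rho(h(q)-h(\pi q))<1/8$ for all $q$. Let $n=\dim P$. Triangulate $P$ so finely that $\rho(h(p)-h(p'))<1/(8(n+1))$ whenever $p$ and $p'$ lie in one simplex.

Let $q_i$ be the vertices and $\beta_i$ the barycentric coordinates. Put $\lambda_i(q)=\min\{1,(n+1)\beta_i(\pi q)\}$. At most $n+1$ of these numbers are positive, and at least one equals $1$. The estimate follows from
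$$r(q)\le|h(q)-h(\pi q)|+\sum_{\lambda_i(q)>0}|h(\pi q)-h(q_i)|.\qquad∎$$

The following lemma is the main step. It controls a supremum of small elements independently of their number. Lawson [9] studied such control in topological semilattices and showed in [10] that compactness alone does not provide it. We obtain it from convexity, using Browder's method [5] of combining a partition of unity with Brouwer's theorem.

**Lemma 2.4.** *If $h$ is quasiconcave, there is $\gamma>0$ with the following property. Let $v=w_1\vee\dots\vee w_m$, where $m$ is arbitrary, $w_j\in C$ and $\rho(w_j)<\gamma$. Suppose that every $w\in[0,v]$ with $\rho(w)<1$ lies below some element of $h(Q)$. Then*
$$v\le2h(q)+w\quad\text{for some } q\in Q \text{ and some } w\in C \text{ with }\rho(w)<1.$$

**Proof:** Take $q_i,\lambda,r$ from Lemma 2.3 and put $\gamma=1/(4N)$. We may assume that $v\ne0$. Represent $I_v$ in $C(\Omega)$. For $y\in C$, let $\hat y:\Omega\to[0,1]$ be the function representing $y\wedge v$. Then
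$$\widehat{y\wedge y'}=\min\{\hat y,\hat y'\},\qquad\widehat{y+y'}=\min\{1,\hat y+\hat y'\},$$
and $\hat y\equiv1$ if and only if $y\ge v$. For $F\subset\Omega$, define
$$c(F)=\inf\{\rho(w):w\in C,\ \hat w=1\text{ on }F\}.$$
This set function is monotone and subadditive, and $c(\emptyset)=0$. The sets $S_j=\{\hat w_j=1\}$ cover $\Omega$, and $c(S_j)<\gamma$.

Put $D_i=\{\widehat{h(q_i)}<1/2\}$. If $c(D_i)<1$ for some $i$, choose $w\in C$ with $\rho(w)<1$ and $\hat w=1$ on $D_i$. Then $2h(q_i)+w\ge v$, as required. Suppose, to the contrary, that $c(D_i)\ge1$ for every $i$.

For $\theta\in[0,\infty)^N$, let
$$F(\theta)=\bigcup\{D_i\cap S_j:1\le i\le N,\ 1\le j\le m,\ j\le\theta_i\}.$$
This set increases with $\theta$. Adding $\mathbf 1=(1,\dots,1)$ to $\theta$ adds at most $N$ members to the union, so
$$c(F(\theta+\mathbf 1))\le c(F(\theta))+\tfrac14.\tag{3}$$
For each $q\in Q$, the set $F(m\lambda(q))$ contains some $D_i$, while $F(0)=\emptyset$. Hence there is a least integer $k(q)\in\{1,\dots,m\}$ with $c(F(k(q)\lambda(q)))\ge1/2$. Put $\theta(q)=k(q)\lambda(q)$. Minimality and (3) give
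$$\tfrac12\le c(F(\theta(q)))<\tfrac34.\tag{4}$$

By pulling back a fine partition of unity from $[0,1]^N$, we obtain a continuous partition of unity $\alpha_1,\dots,\alpha_L$ on $Q$ such that each $\lambda_i$ varies by at most $1/m$ on each set $U_l=\{\alpha_l>0\}$. We discard the indices for which $U_l$ is empty.

Fix $l$, and let $q^*$ maximise the integer $k(q)$ on $U_l$. For $q\in U_l$,
$$\theta(q)\le k(q^*)\lambda(q)\le\theta(q^*)+\mathbf 1.$$
By (3) and (4), $c(F(\theta(q^*)+\mathbf 1))<1$. So some $w\in C$ with $\rho(w)<1$ has $\hat w=1$ on $F(\theta(q^*)+\mathbf 1)$. Applying the hypothesis to $w\wedge v$, we find $p_l\in Q$ such that
$$\widehat{h(p_l)}=1\ \text{ on }F(\theta(q)),\quad\text{for all }q\in U_l.\tag{5}$$

By Brouwer's theorem, there is $q\in\operatorname{conv}\{p_1,\dots,p_L\}$ with $q=\sum_l\alpha_l(q)p_l$. Quasiconcavity gives $h(q)\ge\bigwedge\{h(p_l):q\in U_l\}$. By (5), $\widehat{h(q)}=1$ on $F(\theta(q))$.

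Each point of $F(\theta(q))$ lies in some $D_i$ with $\lambda_i(q)>0$, and for this $i$ we have $h(q)\le h(q_i)+r(q)$. Hence $\widehat{r(q)}>1/2$ on $F(\theta(q))$. Therefore
$$c(F(\theta(q)))\le\rho(2r(q))<\tfrac12,$$
which contradicts (4). ∎

**Lemma 2.5.** *Let $X$ be locally convex and $A$ metrisable, and let $Y=I_e$ carry the norm $\|\cdot\|_e$. For $g\in\mathcal Q(A,Y)$ and $\varepsilon>0$, there is a continuous $C$-strongly quasiconcave $\tilde g:A\to Y$ with $g\le\tilde g\le g+5\varepsilon e$.*

**Proof:** Represent $Y$ in $C(\Omega)$. Put $g_\omega(x)=g(x)(\omega)$ and $d(\omega,\omega')=\max_A|g_\omega-g_{\omega'}|$. Each $g_\omega$ is quasiconcave, and $d$ is continuous.

Fix $(a,\omega)\in A\times\Omega$. Separate $a$ from the compact convex set $\{g_\omega\ge g_\omega(a)+\varepsilon\}$. After scaling, we obtain a continuous affine function $\ell$ with $\ell(a)=0$ and
$$g_\omega\le g_\omega(a)+\varepsilon+\ell^+\quad\text{on }A.$$
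By density, choose $y\in Y$ with
$$g_\omega(a)+\varepsilon+d(\omega,\cdot)\le y\le g_\omega(a)+2\varepsilon+d(\omega,\cdot).$$
Then $g(x)\le y+\ell(x)^+e$ for all $x$, and the two sides differ by at most $2\varepsilon$ at $(a,\omega)$. Since $A\times\Omega$ is compact, finitely many such pairs $(y_i,\ell_i)$ satisfy
$$g\le\bigwedge_i(y_i+\ell_i^+e)\le g+3\varepsilon e.$$

The set $A$ is affinely homeomorphic to a compact subset of $\ell^2$, so it carries a continuous strictly concave function $s:A\to[0,\varepsilon]$. Choose a continuous strictly increasing $\sigma:R\to R$ with $t^+\le\sigma(t)\le t^++\varepsilon$. Put
$$\sigma_i=\sigma\circ(\ell_i+s),\qquad\tilde g=\bigwedge_i(y_i+\sigma_ie).$$
Then $g\le\tilde g\le g+5\varepsilon e$. If $x$ lies strictly between distinct points $x_1$ and $x_2$, there is $\kappa>0$ with $\sigma_i(x)\ge\min\{\sigma_i(x_1),\sigma_i(x_2)\}+\kappa$ for all $i$. Hence $\tilde g(x)\ge\tilde g(x_1)\wedge\tilde g(x_2)+\kappa e$. ∎

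## 3. Relation between S-Strict Quasiconcavity and Finite Elements

We begin with a necessary condition which needs lower semicontinuity at only one level.

**Theorem 3.1.** *Let $f:A\to Y$ be continuous. Assume that either*

(i) *$Y$ is locally convex, or*

(ii) *$X$ is locally convex and $f$ is quasiconcave.*

*If $M$ is lower semicontinuous at $y\in G$, then $f(x')-f(x)\in\overline\Phi$ for all $x,x'\in M(y)$. In particular, if $X$ or $Y$ is locally convex, every $f\in\mathcal S(A,Y)$ satisfies*
$$f(A)-f(A)\subset\overline\Phi.\tag{6}$$

**Proof:** The last assertion follows by taking $y=f(x)\wedge f(x')$. For the first, replace $f$ by $f-y$, so that $y=0$. Put $a=f(x)\ge0$, $b=f(x')\ge0$ and $u=(b-a)^+$. By symmetry, it suffices to prove that $u\in\overline\Phi$.

*Step 1.* Let $V$ be a neighbourhood of $0$ in $Y$. Choose $t\in(0,1]$ and a compact neighbourhood $U$ of $x$ in $A$, convex in case (ii), such that
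$$h(q)=(f(q)-a)^++ta\in V\quad\text{for all }q\in U.$$
We claim that there is a solid neighbourhood $W$ of $0$ such that
$$\text{every }w\in[0,u]\cap W\text{ lies below some element of }h(U).\tag{7}$$
The element $b\wedge t^{-1}w$ belongs to $G$ and tends to $0$ with $w$. By lower semicontinuity, there is a solid $W$ such that, for each $w\in W$, some $q\in U$ satisfies $f(q)\ge b\wedge t^{-1}w$. If also $0\le w\le u$, then
$$(f(q)-a)^+\ge u\wedge t^{-1}(w-ta)^+\ge(w-ta)^+.$$
Hence $w\le h(q)$, which proves (7).

*Step 2.* We show that, for each solid neighbourhood $W_0$ of $0$, there is a solid neighbourhood $W'$ of $0$ such that all finite suprema of elements of $[0,u]\cap W'$ lie in $W_0$.

Choose $V$ with $V+V+V\subset W_0$, convex in case (i). Take $U,h,W$ from Step 1, and a continuous Riesz pseudonorm $\rho$ with $\{\rho<1\}\subset V\cap W$. In case (ii), apply Lemma 2.4 to $Q=U$ and $h$. In case (i), apply it to the totally bounded set $Q=\operatorname{conv}h(U)\subset V\cap C$ and its inclusion in $C$.

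Put $W'=\{\rho<\gamma\}$. By (7), each finite supremum $v$ of elements of $[0,u]\cap W'$ satisfies the hypothesis of the lemma. Thus $v$ lies below an element of $V+V+V$, and so $v\in W_0$.

*Step 3.* Let $V$ be any solid neighbourhood of $0$. Take $U,h,W$ from Step 1, and take $W'$ from Step 2 with $W_0=W$. By (7), the closed sets
$$\{q\in U:h(q)\ge u\wedge|w|\},\quad w\in W',$$
have the finite intersection property. Hence there is $k\in h(U)\subset V\cap C$ with $u\wedge|w|\le k$ for all $w\in W'$.

Put $\varphi=(u-k)^+$. For $w\in W'$ we have $\varphi\wedge(|w|-k)^+=0$, and therefore
$$|w|\wedge n\varphi\le k+(|w|-k)^+\wedge n\varphi=k\quad\text{for all }n.$$
So $\varphi\in\Phi$, and $u-\varphi=u\wedge k\in V$. Since $V$ was arbitrary, $u\in\overline\Phi$. ∎

**Remark 3.1.** Case (i) does not use the convexity of $A$. Thus, for a continuous injective map from any compact Hausdorff space to a locally convex lattice with $\Phi=\{0\}$, the map $M$ is lower semicontinuous at $y\in G$ exactly when $M(y)$ is a singleton. We do not know whether (6) holds when neither $X$ nor $Y$ is locally convex.

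Condition (6) is the only obstruction to approximation.

**Theorem 3.2.** *Let $X$ be locally convex and $A$ metrisable. For every topological vector lattice $Y$, the closure of $\mathcal S(A,Y)$ in $\mathcal Q(A,Y)$ is*
$$\{f\in\mathcal Q(A,Y):f(A)-f(A)\subset\overline\Phi\}.$$

**Proof:** This set is closed, and it contains $\mathcal S(A,Y)$ by Theorem 3.1. Let $f$ belong to it, and let $V$ be a solid neighbourhood of $0$. After subtracting a constant, we may assume that $f(A)\subset\overline\Phi$. By Remark 2.2, there is $u\in\Phi\cap C$ such that
$$g=(f\vee(-u))\wedge u+u$$
satisfies $f(x)-(g(x)-u)\in V$ for all $x$. The function $g$ is continuous and quasiconcave, with values in $[0,2u]$. If $u=0$, then $g$ is constant and we are done.

Otherwise, choose $z\ge2u$ and $W$ as in (1) for $u$. Then
$$|w|\wedge2u\le tz\quad\text{for all }t>0,\ w\in tW.\tag{8}$$
Since $|g(x)-g(x')|\le2u$, (8) shows that $g$ is continuous as a map into $(I_z,\|\cdot\|_z)$. Choose $\varepsilon>0$ with $5\varepsilon z\in V$. By Lemma 2.5, there is $\tilde g\in\mathcal S(A,I_z)$ with $g\le\tilde g\le g+5\varepsilon z$.

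Put $g_1=\tilde g\wedge2u$. The inclusion of $I_z$ in $Y$ is continuous, so $g_1\in\mathcal Q(A,Y)$. Also $g\le g_1\le g+5\varepsilon z$, so $f-(g_1-u)$ takes its values in $V+V$.

It remains to show that $g_1\in\mathcal S(A,Y)$. Let $U$ be a neighbourhood of $x\in A$. Apply Lemma 2.1 to $\tilde g$ in $I_z$ and take the infimum with $2u$. This gives $t>0$ such that, for each $x'\in A$, some $x''\in U$ satisfies
$$g_1(x'')\ge g_1(x')\wedge(g_1(x)+tz).$$
For $w\in tW$, (8) and $0\le g_1\le2u$ give
$$g_1(x')\wedge(g_1(x)+w)\le g_1(x)+2u\wedge|w|\le g_1(x)+tz.$$
Hence $g_1(x'')\ge g_1(x')\wedge(g_1(x)+w)$, and Lemma 2.1 applies in $Y$. ∎

**Theorem 3.3.** *Let $X$ be locally convex, and let $A$ be metrisable with more than one point.*

(a) *$\mathcal S(A,Y)$ contains a nonconstant function if and only if $\Phi\neq\{0\}$.*

(b) *$\mathcal S(A,Y)$ is dense in $\mathcal Q(A,Y)$ if and only if $\Phi$ is dense in $Y$.*

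(c) *Let $Y$ be a Banach lattice, so that $\mathcal Q(A,Y)$ is a complete metric space. Then $\mathcal S(A,Y)$ is residual in $\mathcal Q(A,Y)$ if $\operatorname{int}C\ne\emptyset$, and meagre if $\operatorname{int}C=\emptyset$.*

**Proof:** Choose a continuous affine function $\ell:A\to[0,1]$ and points $x_0,x_1$ with $\ell(x_0)=0$ and $\ell(x_1)=1$. Parts (a) and (b) follow from Theorem 3.2, applied to the functions $x\mapsto\ell(x)y$ with $y\in Y$.

For (c), first let $e\in\operatorname{int}C$. The norm of $Y$ is equivalent to $\|\cdot\|_e$, so the $C$-strongly quasiconcave functions are dense by Lemma 2.5. Fix a metric on $A$. Restrict the condition in Definition 2.1(c) to pairs of points at distance at least $1/n$ and to $t\in[1/n,1-1/n]$. By compactness, the restricted condition defines an open subset of $\mathcal Q(A,Y)$. Thus $\mathcal S(A,Y)$ contains a dense $G_\delta$ set.

Now let $\operatorname{int}C=\emptyset$. Let $\mathcal F_n$ consist of those $f\in\mathcal Q(A,Y)$ such that, whenever $\|w\|\le1/n$, some $x''\in A$ satisfies
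$$\ell(x'')\le\tfrac12,\qquad f(x'')\ge f(x_1)\wedge(f(x_0)+w).$$
These sets are closed because $A$ is compact. By Lemma 2.1, their union contains $\mathcal S(A,Y)$. We show that each has empty interior.

Let $f\in\mathcal Q(A,Y)$ and $0<\varepsilon\le1/n$. By Remark 2.2 with $J=Y$, there are $u\in C$ and $f_1\in\mathcal Q(A,Y)$ within $\varepsilon$ of $f$ such that $-u\le f_1\le u$. Since $4u\notin\operatorname{int}C$, there is $w\in C$ with $\|w\|\le\varepsilon$ and $w\not\le4u$. Put
$$f_2(x)=(f_1(x)+w)\wedge(u+\ell(x)w).$$
Then $f_2\in\mathcal Q(A,Y)$ and $f_1\le f_2\le f_1+w$, so $f_2$ is within $2\varepsilon$ of $f$. Moreover,
$$-u+\ell(x)w\le f_2(x)\le u+\ell(x)w.$$
If $f_2$ belonged to $\mathcal F_n$, we would obtain $u+w/2\ge f_2(x'')\ge w-u$. This gives $w\le4u$, a contradiction. ∎

**Example 3.1.** Let $Y=L^p[0,1]$ with $0\le p<\infty$, or let $Y$ be a Banach function space on $[0,1]$ in which $\|1_S\|\to0$ as the measure of $S$ tends to $0$. Then $\Phi=\{0\}$.

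Indeed, suppose that $\varphi\ne0$ satisfies (1). There are $c>0$ and a set of positive measure on which $\varphi\ne0$ and $z\le c$. For a subset $S$ of sufficiently small positive measure, $2c1_S\in W$. Letting $n\to\infty$ in (1) gives $2c\le c$, which is false.

Hence every member of $\mathcal S(A,Y)$ is constant. For $p<1$, we assume here that $X$ is locally convex.

**Example 3.2.** The same conclusion can hold in a closed sublattice of $C(B)$, where the order is given by continuous scalar criteria. Let $B$ be the closed unit ball of $\ell^2$ with the weak topology. Let $Y$ consist of the $y\in C(B)$ with $y(t\zeta)=ty(\zeta)$ for $0\le t\le1$.

Suppose that (1) holds with $W$ the closed ball of radius $\delta$, and that $\varphi(\zeta_0)\ne0$. Taking $w$ linear shows that $z(\zeta)\ge\delta\|\zeta\|$ wherever $\varphi(\zeta)\ne0$. Apply this to $\zeta=t\zeta_0+e_j/2$, where $0<t\le1/2$ and $(e_j)$ is the usual basis. Letting $j\to\infty$, we get $tz(\zeta_0)\ge\delta/2$ for all such $t$, which is impossible. So $\Phi=\{0\}$.

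**Example 3.3.** In $C_0(\Omega)$, with $\Omega$ locally compact Hausdorff, every function with compact support is finite. In $c_0$ and in $\ell^p$, $1\le p<\infty$, the finite elements are exactly the finitely supported sequences. So $\Phi$ is dense in all these spaces.

The closure in (6) cannot be omitted. Define $f:[0,1]\to\ell^2$ by $f_j(t)=\min\{t,1/j\}$. If $t''=\min\{1,t+\varepsilon\}$, then $f_j(t'')=\min\{1/j,f_j(t)+\varepsilon\}$. Thus (2) holds for $\|w\|\le\varepsilon$, and $f$ is S-strictly quasiconcave. But $f(1)-f(0)\notin\Phi$.

## 4. Reduction to a Cone with Interior Points

Let $Y$ be a normed lattice, and let $H$ be the set of linear lattice homomorphisms $\xi:Y\to R$ of norm one. Define a contractive lattice homomorphism
$$T:Y\to\ell^\infty(H),\qquad Ty=(\xi(y))_{\xi\in H},$$
where $\ell^\infty(\emptyset)=\{0\}$. The constant function $e=1$ is an interior point of the positive cone of $\ell^\infty(H)$. By Lemma 2.2, $T$ is injective on $\overline\Phi$.

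**Theorem 4.1.** *Let $Y$ be a normed lattice and let $f:A\to Y$ be continuous. Then $f$ is S-strictly quasiconcave if and only if $f(A)-f(A)\subset\overline\Phi$ and $Tf:A\to\ell^\infty(H)$ is S-strictly quasiconcave. In this case*
$$f(x)\le f(x')\iff Tf(x)\le Tf(x'),$$
*so $f$ and $Tf$ have the same efficient solutions.*

**Proof:** First assume (6). Let $y\in G$, say $y\le f(x')$, and suppose that $Ty\le Tf(x)$. Then $(y-f(x))^+$ lies in the kernel of $T$. It also lies in $\overline\Phi$, since it is below $(f(x')-f(x))^+$. Hence it is zero, and
$$M_f(y)=M_{Tf}(Ty)\quad\text{for all }y\in G.$$
This proves the sufficiency and the last assertion.

Conversely, let $f\in\mathcal S(A,Y)$. Theorem 3.1 gives (6), and $Tf$ is quasiconcave because $T$ preserves $\wedge$. Fix $x\in A$ and a neighbourhood $U$ of $x$. Choose $\varepsilon>0$ such that Lemma 2.1 holds for $\|w\|\le\varepsilon$.

The elements $u(x')=(f(x')-f(x))^+$, $x'\in A$, form a compact subset of $\overline\Phi$. By Remark 2.2, there is $\varphi\in\Phi\cap C$ with $\|(u(x')-\varphi)^+\|\le\varepsilon/2$ for all $x'$. Rescaling (1), we find $z\in C$ and $\delta>0$ such that $\|z\|\le\varepsilon/2$ and $|w|\wedge\varphi\le z$ for $\|w\|\le\delta$.

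Given $x'$, put $w_0=(u(x')-\varphi)^++z$. Then $\|w_0\|\le\varepsilon$, so some $x''\in U$ satisfies (2) for $w_0$. If $\|w\|\le\delta$, then
$$(f(x')-f(x))\wedge w\le u(x')\wedge|w|\le w_0.$$
Thus the same point $x''$ satisfies (2) for all these $w$. Applying $\xi\in H$ and taking the supremum over $w$, we obtain
$$\xi(f(x''))\ge\min\{\xi(f(x')),\ \xi(f(x))+\delta\}.$$
That is, $Tf(x'')\ge Tf(x')\wedge(Tf(x)+\delta e)$. By Lemma 2.1, $Tf$ is S-strictly quasiconcave. ∎

The reduction lets us use an order unit to study efficient sets even when $Y$ has none. For cones with interior points, [8, Theorem 4.2] asserts that the efficient solution set is connected. We cannot simply quote this, because its proof uses [8, Lemma 2.4 and Theorem 3.2], and the following example contradicts both.

**Example 4.1.** On $A=[-1,1]\times[0,1]$, let $f(s,t)=(s+\sqrt{s^2+4t})/2$. For $r\le0$ we have $M(r)=A$. For $r>0$, the set $M(r)$ is the part of $A$ in the half-plane $t\ge r(r-s)$. The only local maximiser of $f$ is $(1,1)$, so $M$ is lower semicontinuous on $G$. Thus $f$ is S-strictly quasiconcave. However,
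$$f(-1,0)=f(0,0)=0<f(1,0),$$
so $f$ is not strictly quasiconcave in the sense of [8]. The proof in [8] prolongs a segment to a point which need not lie in $A$.

The connectedness assertion is nevertheless true. If $\operatorname{int}C\neq\emptyset$, the topology of $Y$ is given by an order unit norm, so the next theorem includes it. In $R^p$, Peleg [12] proved a retraction theorem for convex sets, and Benoist [2] proved contractibility for strictly quasiconcave objectives. The idea of raising one criterion at a time comes from the finite dimensional theory (see [2]).

**Theorem 4.2.** *Let $Y$ be a normed lattice and $f\in\mathcal S(A,Y)$. Then $E(f(A),C)$ is a compact absolute retract, and $E(A,f,C)$ is closed and connected.*

**Proof:** By Theorem 4.1, $T$ maps $f(A)$ homeomorphically and order isomorphically onto $Tf(A)$. So we may assume that $Y=\ell^\infty(H)$ with $H\neq\emptyset$. Write $f=(f_\xi)_{\xi\in H}$.

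Since $f(A)$ is compact, the pseudometric $d(\xi,\xi')=\max_A|f_\xi-f_{\xi'}|$ is totally bounded. Choose $\xi_1,\xi_2,\dots$ such that the first $n$ terms form an $\varepsilon_n$-net, where $\varepsilon_n\to0$. By Berge's maximum theorem, $m_n(y)=\max_{M(y)}f_{\xi_n}$ is continuous on $G$. Define
$$R_n(y)=y\vee\big(m_n(y)e-d(\xi_n,\cdot)\big).$$
Then $M(R_n(y))$ is the set of maximisers of $f_{\xi_n}$ on $M(y)$. In particular, $R_n$ maps $G$ continuously into $G$.

Put $y_n=R_n\cdots R_1(y)$. If $a\in M(y_n)$ and $j\le n$, then
$$y_n(\xi)\ge f_{\xi_j}(a)-d(\xi_j,\xi)\ge f_\xi(a)-2d(\xi_j,\xi).$$
Hence $f(a)-2\varepsilon_ne\le y_n\le f(a)$. The compact sets $M(y_n)$ decrease, so they have a common point. It follows that $y_n$ converges, uniformly in $y\in G$, to a limit $R_\infty(y)\ge y$, and that $R_\infty(y)=f(a)$ for every $a\in\bigcap_nM(y_n)$.

Any $a$ with $f(a)\ge R_\infty(y)$ lies in this intersection, so $R_\infty(y)$ is efficient. Thus $R_\infty$ is a continuous retraction of $G$ onto $E(f(A),C)$. The map
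$$y\mapsto y-\Big(\min_{a\in A}\|(y-f(a))^+\|\Big)e$$
retracts $\ell^\infty(H)$ onto $G$. Therefore $E(f(A),C)$ is a retract of a Banach space. It is closed in $f(A)$, so it is a compact absolute retract.

Finally, $f$ maps the compact set $E(A,f,C)$ onto this connected set with convex fibres $M(y)$. Hence $E(A,f,C)$ is connected. ∎
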